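# Sharp Limits for Predicting Unseen Species with Multiplicity in a Finite Population

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample of size $n$ is drawn without replacement from a population of size $(1+a)n$. How many species with at least $\mu$ members does it miss? Hao and Li studied this question for independent samples, gave a predictor for $a$ up to order $(\log n)/\mu$, and tested it on a random split of a fixed text. We determine how well any predictor can do on a fixed population.

Assume that $a\ge1$, that $a\mu$ is at most polylogarithmic in $n$, and that $\mu\to\infty$ with $\mu=O(a)$. The minimax normalized squared error then has three phases. Below $a=(\log n)/(4\mu)$, we find its exact exponent. In a window of relative width $\mu^{-2/3}$ around this point, it has order $\mu^{-2/3}$, with an exact constant given by an extremal problem for the Airy transform. Above this point, it has a positive limit, which we identify and whose onset is governed by the Hörmander–Bernhardsson constant. The upper bounds also hold for independent samples. The lower bounds are for fixed populations.

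## 1 Introduction

A population of known size $N$ contains $k_x\ge1$ members of species $x$. We observe a uniformly random subset of $n$ individuals, in which $x$ appears $N_x$ times. Write
$$N=(1+a)n,\qquad p\triangleq n/N,\qquad q\triangleq1-p,$$
and let $\Phi_i$ be the number of species observed exactly $i$ times. The targets are
$$U_\mu\triangleq\sum_x\mathbb 1_{N_x=0}\,\mathbb 1_{k_x\ge\mu},\qquad V_\mu\triangleq\sum_x\mathbb 1_{k_x\ge\mu}.$$
If the population is a book, $U_\mu$ counts the new words that occur at least $\mu$ times in the unread part, and $V_\mu$ is the size of the book's common vocabulary. Both lie in $[0,N/\mu]$. For either target $Z$, the minimax normalized mean-square error is
$$\mathcal R(Z)\triangleq\inf_{\hat Z}\ \max_{\text{populations}}\ \mathbb E\Big(\frac{\hat Z-Z}{N/\mu}\Big)^2 .$$

The prediction of $U_1$ goes back to Fisher, Corbet and Williams [6] and to Good and Toulmin [7]. For i.i.d. observations, Orlitsky, Suresh and Wu [11] showed that the error can vanish exactly when $a=o(\log n)$.

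Hao and Li [8] treated general $\mu$ in the i.i.d. model. Their normalization is $an/\mu$, within a factor of two of ours. They proved an upper bound $O(n^{-c_0/a})$ for $1\le a\le(c\log n)/\mu$, and a lower bound $\Omega(n^{-c_0'/a})$ for $a\ge(c'\log n)/\mu$. When $a\asymp(\log n)/\mu$, both expressions are $e^{-\Theta(\mu)}$. So for growing $\mu$, these bounds do not show that prediction fails at that scale.

The vocabulary experiment in [8, Appendix I] splits one fixed book at random, which is the model above. We show that in this model prediction does fail at the scale $(\log n)/\mu$, and we compute the risk on both sides of the transition and inside it.

### 1.1 New results

All limits are taken as $n\to\infty$, with $a$ and $\mu$ depending on $n$. Logarithms are natural.

**Standing assumptions** Throughout, $a\ge1$ and $a\mu\le(\log n)^{O(1)}$. The target is one of the following:

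- $Z=V_\mu$, in which case we put $r\triangleq1$;
- $Z=U_\mu$ with $\mu=O(a)$, in which case we put $r\triangleq q$.

In both cases $r^\mu\asymp1$. Some restriction on $\mu$ is needed for $U_\mu$: the predictor $0$ has error at most $q^\mu$, which vanishes if $\mu/a\to\infty$.

The governing parameter is
$$\rho\triangleq\frac{4a\mu}{\log n}.$$
The first theorem gives the best constant in an exponent of Hao and Li's form. Let
$$\kappa(\rho)\triangleq\sqrt{1-\rho}-\rho\,\operatorname{artanh}\sqrt{1-\rho},$$
which decreases from $\kappa(0)=1$ to $\kappa(1)=0$.

**Theorem 1** (Below the threshold). *If $a=o(\log n)$ and $\rho\to\rho_0\in[0,1)$, then*
$$\mathcal R(Z)\le n^{-(\kappa(\rho_0)+o(1))/a}.$$
*Equality holds if $\rho_0>0$ or $\liminf a>1$.*

The second theorem resolves the transition. Let $\operatorname{Ai}$ be the Airy function. For real $g$, put $h_g(x)\triangleq\int g(t)\operatorname{Ai}(t-x)\,dt$, and define
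$$A(\tau)\triangleq\sup\big\{h_g(0):\ g\in C_c^\infty((\tau,\infty)),\ \|h_g\|_{L^1(\mathbb R)}\le1\big\}.$$

**Theorem 2** (Critical window). *If $\mu\to\infty$ and $(2\mu)^{2/3}(1-\rho)\to\tau\in\mathbb R$, then $0<A(\tau)<\infty$ and*
$$\mathcal R(Z)=(1+o(1))\,r^{2\mu}\,\frac{A(\tau)^2}{(2\mu)^{2/3}}.$$

For a real sequence $d$ on $\mathbb Z$, write $\hat d(z)=\sum_jd_jz^j$. For $0\le\theta\le\pi$, define
$$E(\theta)\triangleq\sup\Big\{\sum_{j\ge0}d_j:\ \|d\|_1\le1,\ \hat d(e^{i\xi})=0\text{ for }|\xi|\le\theta\Big\}.$$
In particular, $E(0)=1/2$ and $E(\pi)=0$.

**Theorem 3** (Above the threshold). *If $\mu\to\infty$ and $\rho\to\rho_0\in[1,\infty]$, then*
$$r^{-2\mu}\,\mathcal R(Z)\to E(\theta)^2,\qquad\text{where }\theta=2\arcsin\rho_0^{-1/2}.$$

The onset of this error involves the Hörmander–Bernhardsson constant $\mathscr C=0.5409\ldots$ [2, 9]. It is the supremum of $|h(0)|/\|h\|_{L^1}$ over integrable functions with Fourier support in $[-\pi,\pi]$.

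**Proposition 1.** *We have $E(\theta)\ge(\pi-\theta)/(4\pi)$. As $\theta\uparrow\pi$, $E(\theta)\sim\mathscr C(\pi-\theta)/(2\pi)$. Hence the limit in Theorem 3 is positive for $\rho_0>1$, and is asymptotic to $(\mathscr C/\pi)^2(\rho_0-1)$ as $\rho_0\downarrow1$.*

**Corollary 1.** *Under the standing assumptions, $\mathcal R(Z)\to0$ if and only if*
$$a=o(\log n)\quad\text{and}\quad a\le(1+o(1))\frac{\log n}{4\mu}.$$

Conditionally on the multiset of values of an exchangeable sequence, its first $n$ terms are a sample without replacement. Thus $\mathcal R$ is also the minimax risk over exchangeable sequences of length $N$, and all the upper bounds apply to the i.i.d. model of [8]. We claim no lower bound for that smaller model.

### 1.2 Related Work

**Unseen species** For $\mu=1$, fixed $a$ and i.i.d. sampling, Polyanskiy and Wu [13] found the minimax rate up to logarithmic factors. Eriksson [5] gives recent refinements and extensions. Deng et al. [3] developed practical estimators for the number of species represented at least $\mu$ times.

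**Finite populations** Estimating $V_1$ is the distinct elements problem, whose error exponent Wu and Yang [16] determined up to constant factors. For fixed $a\ge1$, Polyanskiy and Wu [13] obtained the squared error $n^{-1/a}$ up to logarithms. This corresponds to the endpoint $\kappa(0)=1$.

The closest work is by Jana, Polyanskiy and Wu [10]. For a constant sampling fraction, they showed that the number of species of size exactly $m$, divided by $N$, can be estimated at a polynomial rate when $m=o(\log N)$. They also gave a lower bound $\Omega(1/\log^2N)$ for sizes $m=\Theta(\log N)$. These bounds do not give the location of the transition, the exponent below it, or the asymptotic risk at and above it.

**Techniques** The function $\Theta_y$ below comes from the complex-analytic method of Polyanskiy, Suresh and Wu [12] and its development in [10, 13]. Its Laguerre coefficients are used in [10], whose Remark 8 notes their change of behavior at the turning point. The pairing of linear estimators with two-prior lower bounds by duality is also established [13]. Our additions are estimators that reach the turning point and a reduction that loses no constant factor. We combine these with hard populations whose differences are concentrated at sizes near $\mu$.

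**Outline** Section 2 reduces estimation to the approximation of sequences. Section 3 constructs the estimators, and Section 4 proves the upper bounds. Section 5 proves the lower bounds and Corollary 1. The appendices treat the extremal problems $A$ and $E$.

## 2 Error Decomposition and Binomial Sampling

For a real sequence $f$ on $\{0,1,\dots\}$, let $S(f)\triangleq\sum_x(f(k_x)-f(0))$. Let $\operatorname{err}(f)$ be the infimum, over estimators $\hat S$ linear in the $\Phi_i$, of the worst-case value of $(\mu/N)\|\hat S-S(f)\|_{L^2}$. This is a seminorm. Since $\sum_xk_x=N$, the zero estimator gives
$$\operatorname{err}(f)\le\sup_{k\ge1}\frac\mu k|f(k)-f(0)|.\tag{1}$$
For a bounded sequence $\sigma$, put $P\sigma(k)\triangleq\mathbb E\,\sigma(\operatorname{bin}(k,p))$.

**Lemma 1.** *We have $\operatorname{err}(P\sigma)\lesssim\mu\|\sigma\|_\infty/\sqrt n$ and $\|U_\mu-S(q^k\mathbb 1_{k\ge\mu})\|_{L^2}\lesssim\sqrt n$. Consequently,*
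$$\sqrt{\mathcal R(Z)}\le\operatorname{err}(r^k\mathbb 1_{k<\mu})+O(\mu/\sqrt n).\tag{2}$$

*Proof.* Use the estimator $\sum_{i\ge1}(\sigma(i)-\sigma(0))\Phi_i$. The hypergeometric law of $N_x$ is within $4k_x/N$ of $\operatorname{bin}(k_x,p)$ in $\ell^1$ [4]. Summing over $x$ bounds the bias by $4\|\sigma\|_\infty$.

Exchanging a sampled individual with an unsampled one changes the estimator by at most $4\|\sigma\|_\infty$. Reveal the $n$ draws in order. Any two values of the next draw can be coupled so that the final samples differ by at most one exchange. The Doob martingale therefore bounds the variance by $16n\|\sigma\|_\infty^2$.

The same two arguments apply to $U_\mu$. For (2), write $r^k\mathbb 1_{k\ge\mu}=r^k-r^k\mathbb 1_{k<\mu}$. The sequence $r^k$ is either constant or equal to $P\mathbb 1_{i=0}$. $\square$

## 3 Laguerre Functions and Estimator Construction

**Laguerre functions** We use standard facts about the Laguerre polynomials $L_k$ [15]. The functions $\ell_k(y)\triangleq e^{-y/2}L_k(y)$ form an orthonormal basis of $L^2(0,\infty)$ and satisfy $|\ell_k|\le1$. Their generating function is
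$$\sum_{k\ge0}\ell_k(y)z^k=\frac{\Theta_y(z)}{1-z},\qquad\Theta_y(z)\triangleq\exp\Big(-\frac y2\cdot\frac{1+z}{1-z}\Big).\tag{3}$$
Cauchy's estimate on $|z|=e^{-2u}$ gives, for every $u>0$,
$$|\ell_k(y)|\le(1-e^{-2u})^{-1}\exp\big(2ku-\tfrac y2\tanh u\big).\tag{4}$$

The *transform* of a finitely supported sequence $\psi$ is $\Psi\triangleq\sum_k\psi(k)\ell_k$. By the three-term recurrence, $y\Psi(y)$ is the transform of
$$\mathcal J\psi(k)\triangleq(2k+1)\psi(k)-k\psi(k-1)-(k+1)\psi(k+1).$$

**The estimator** The multiplication formula for Laguerre polynomials says that $\mathbb E\,L_{\operatorname{bin}(k,p)}(y/p)=L_k(y)$. Given a cutoff $T$, we therefore choose
$$\sigma(i)\triangleq\int_0^T\Psi(y)e^{-y/2}L_i(y/p)\,dy.$$
Then
$$P\sigma=\psi-\beta,\qquad\text{where }\ \beta(k)\triangleq\int_T^\infty\Psi(y)\ell_k(y)\,dy.$$
Since $1/p=1+a$, we have $|e^{-y/2}L_i(y/p)|\le e^{ay/2}$. Lemma 1 now yields
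$$\operatorname{err}(\psi)\le\operatorname{err}(\beta)+\frac{C\mu}{\sqrt n}\int_0^T|\Psi(y)|e^{ay/2}dy.\tag{5}$$

Define
$$T_\pm\triangleq\frac{\log n\pm(\log n)^{1/4}}a.$$
All upper bounds use $T=T_-$.

**Lemma 2.** *If $\mu\to\infty$, $\rho\asymp1$ and $\|\psi\|_1\le\mu^{O(1)}$, then $\operatorname{err}(\psi)\le C\|\beta\|_\infty+o(1/\mu)$. The constant $C$ depends only on the bounds on $\rho$.*

*Proof.* Here $T\asymp\mu$. The last term of (5) is at most $\mu^{O(1)}\exp(-\frac12(\log n)^{1/4})=o(1/\mu)$.

For $k\le T/8$ and $y\ge T$, (4) with $u=1/2$ gives $|\ell_k(y)|\lesssim e^{-y/10}$. So $\beta(k)$ is exponentially small in $\mu$ for these $k$. For $k>T/8$ we have $\mu/k=O(1)$. Now apply (1) to $\beta$. $\square$

The next lemma lets us concentrate on $V_\mu$ at and above the threshold.

**Lemma 3.** *If $\mu\to\infty$, $\rho\asymp1$ and $\mu=O(a)$, then*
$$\sqrt{\mathcal R(U_\mu)}=q^\mu\sqrt{\mathcal R(V_\mu)}+O(1/\mu).$$

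*Proof.* It suffices to predict $U_\mu-q^\mu V_\mu$ with normalized $L^2$ error $O(1/\mu)$. By Lemma 1, this follows if $\operatorname{err}(\psi)=O(1/\mu)$ for $\psi(k)=(q^k-q^\mu)\mathbb 1_{k<\mu}$.

We have $p=O(1/\mu)$. For $k<\mu$, $\mathcal J\psi(k)=pq^{k-1}(q-kp)=O(1/\mu)$. Also $\mathcal J\psi(\mu)=-\mu pq^{\mu-1}=O(1)$, and $\mathcal J\psi$ vanishes beyond $\mu$. Hence
$$\|\beta\|_\infty\le\|\Psi\|_{L^2(T,\infty)}\le\|\mathcal J\psi\|_2/T=O(1/\mu),$$
and Lemma 2 applies. $\square$

## 4 Bias Analysis

**Upper bound in Theorem 1** Take $\psi(k)=r^k\mathbb 1_{k<\mu}$. Define $u>0$ by $\cosh^2u=T/(4\mu)$, and put
$$J(T)\triangleq\tfrac T2\tanh u-2\mu u=\tfrac T2\,\kappa(4\mu/T).\tag{6}$$
Since $\rho_0<1$, $u$ is bounded away from zero. By (4),
$$|\Psi(y)|\lesssim\mu\exp\big(2\mu u-\tfrac y2\tanh u\big).$$
It follows that $\|\beta\|_\infty\lesssim\mu e^{-J(T)}$. Because $a\ge1>\tanh u$, the integral in (5) is $O(\mu Te^{aT/2-J(T)})$.

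Now use $\mu\le T$, $e^{aT/2}\le\sqrt n$ and $n^{-1/2}\le e^{-J(T)}$ in (1), (2) and (5). They give $\sqrt{\mathcal R(Z)}\lesssim T^3e^{-J(T)}$. As $T\sim(\log n)/a\to\infty$, this is the claimed bound. $\square$

**Corrections near size $\mu$** For the other two theorems, we add a correction $w$ to the step $\mathbb 1_{k<\mu}$ so that its transform nearly vanishes beyond $T$. The size of $w$ then determines the bias. The following lemma, proved in Appendix A, supplies the corrections.

**Lemma 4.** *Let $\varepsilon>0$.*

*(i) For $0<\theta\le\pi$, there is a finitely supported real sequence $w$ on $\mathbb Z$ with $\|w\|_\infty\le E(\theta)$ and*
$$\int_{\theta\le|\xi|\le\pi}\Big|\hat w(e^{i\xi})-\frac1{1-e^{i\xi}}\Big|^2\frac{d\xi}{2\pi}\le\varepsilon^2.$$

*(ii) For $0\le\theta<\pi$, the supremum defining $E(\theta)$ may be restricted to rapidly decreasing $d$ such that $\hat d$ vanishes on a neighborhood of the arc $|\xi|\le\theta$.*

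*(iii) For real $\tau$, we have $0<A(\tau)<\infty$. There is a real $w\in C_c(\mathbb R)$ with $\|w\|_\infty\le A(\tau)$ and $\|\operatorname{Ai}*w-\operatorname{Ai}\|_{L^1(\tau,\infty)}\le\varepsilon$.*

**Airy asymptotics** Put
$$b\triangleq\tfrac12(2\mu)^{1/3},\qquad x_k\triangleq\frac{k-\mu}b,\qquad y=4\mu+4bt,$$
and
$$\Lambda(y)\triangleq\sum_{k<\mu}\ell_k(y)=e^{-y/2}L^{(1)}_{\mu-1}(y).$$
The Plancherel–Rotach formula [15, Theorem 8.22.8] states that, for fixed $\alpha$ and uniformly for bounded $s$,
$$e^{-y/2}L_k^{(\alpha)}(y)=(-1)^k2^{-\alpha}(2k)^{-1/3}(\operatorname{Ai}(s)+o(1))\quad\text{at }y=4k+2\alpha+2+2(2k)^{1/3}s.$$
Thus, uniformly for bounded $t$ and $x_k$,
$$\ell_k(y)=\frac{(-1)^k}{2b}\big(\operatorname{Ai}(t-x_k)+o(1)\big),\qquad\Lambda(y)=\frac{(-1)^{\mu-1}}{4b}\big(\operatorname{Ai}(t)+o(1)\big).\tag{7}$$

We also use the bounds of Askey and Wainger [1]. For fixed $\alpha\ge0$ and $\nu=4k+2\alpha+2$, the orthonormal Laguerre function $(k!/\Gamma(k+\alpha+1))^{1/2}y^{\alpha/2}e^{-y/2}L_k^{(\alpha)}(y)$ is

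- $O((y\nu)^{-1/4})$ on $[1/\nu,\nu/2]$;
- $O\big(\nu^{-1/3}\exp(-c(y-\nu)_+^{3/2}\nu^{-1/2})\big)$ on $[\nu/2,3\nu/2]$;
- $O(e^{-cy})$ on $[3\nu/2,\infty)$.

For every fixed $M$, these imply
$$\sup_k|\ell_k(y)|\lesssim y^{-1/3}\quad(y\ge1),\qquad|\ell_k(y)|+|\Lambda(y)|\le\frac{C_M}be^{-ct}\quad(|x_k|\le M,\ t\ge-M).\tag{8}$$

Under the hypothesis of Theorem 2, $ab\gtrsim(a\mu)^{1/3}\asymp(\log n)^{1/3}$. Therefore
$$\frac{T_\pm-4\mu}{4b}\to\tau.\tag{9}$$

**Upper bound in Theorem 2** Take $w$ from Lemma 4(iii), and set
$$\psi(k)=\mathbb 1_{k<\mu}+\frac{(-1)^{k-\mu}}{2b}w(x_k).$$
By (7) and convergence of Riemann sums,
$$(-1)^\mu\,4b\,\Psi(4\mu+4bt)\to(\operatorname{Ai}*w)(t)-\operatorname{Ai}(t).$$
By (8), (9) and dominated convergence, $\limsup\|\Psi\|_{L^1(T,\infty)}\le\varepsilon$. The first bound in (8) then gives $\|\beta\|_\infty\le(C\varepsilon+o(1))/b$, with $C$ absolute.

Apply Lemma 2 to $\psi$ and (1) to the correction. This gives
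$$\operatorname{err}(\mathbb 1_{k<\mu})\le\frac{A(\tau)+C'\varepsilon+o(1)}{2b}.$$
Since $\varepsilon$ is arbitrary, (2) proves the bound for $V_\mu$. Lemma 3 transfers it to $U_\mu$. $\square$

**Upper bound in Theorem 3** If $\rho_0=\infty$, use the constant estimator $r^\mu N/(2\mu)$ and Lemma 1.

Otherwise $T/\mu\to4\sin^2(\theta/2)>0$. Take $w$ from Lemma 4(i), and set $\psi(k)=\mathbb 1_{k<\mu}+w(k-\mu)$. Let $\mathcal Kf(j)\triangleq2f(j)-f(j-1)-f(j+1)$ and $v\triangleq\mathcal K(\mathbb 1_{j<0}+w)$. The sequence $v$ is finitely supported, and
$$\hat v(e^{i\xi})=4\sin^2(\xi/2)\Big(\hat w(e^{i\xi})-\frac1{1-e^{i\xi}}\Big).$$

Observe that $\mathcal Jf(k)=k\,\mathcal Kf(k)+f(k)-f(k+1)$. So for fixed $m\ge1$, the sequence $(\mathcal J/\mu)^m\psi$ is supported within bounded distance of $\mu$, where it equals $(\mathcal K^{m-1}v)(\cdot-\mu)+O(1/\mu)$. By Parseval's identity, for every $m\ge0$,
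$$\int_0^\infty\Big(\frac y\mu\Big)^{m+2}\Psi(y)^2dy\to\langle\mathcal K^mv,v\rangle=\int_{-\pi}^\pi\big(4\sin^2\tfrac\xi2\big)^m|\hat v(e^{i\xi})|^2\frac{d\xi}{2\pi}.$$
The limits are the moments of a compactly supported measure without atoms. The method of moments therefore gives
$$\int_T^\infty\Big(\frac y\mu\Big)^2\Psi(y)^2dy\to\int_{\theta\le|\xi|\le\pi}|\hat v(e^{i\xi})|^2\frac{d\xi}{2\pi}\le16\varepsilon^2.$$

Hence $\|\beta\|_\infty\le\|\Psi\|_{L^2(T,\infty)}\le C_\theta\varepsilon+o(1)$. Lemma 2 and (1) give $\operatorname{err}(\mathbb 1_{k<\mu})\le E(\theta)+C_\theta'\varepsilon+o(1)$. Conclude by (2) and Lemma 3. $\square$

## 5 Lower Bounds

Write $\tilde O(\cdot)$ for bounds that hold up to a fixed power of $\log n$. Call a real sequence $\Delta=(\Delta_k)_{k\ge0}$, depending on $n$, *flat* if
$$|\hat\Delta^{(j)}(z)|\le\tilde O(1)\,|\Theta_{T_+}(z)|\qquad\text{for }|z|<1,\ 0\le j\le3.$$
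For flat $\Delta$, Parseval and Cauchy–Schwarz give $\sum_kk^2|\Delta_k|=\tilde O(1)$. Letting $z\uparrow1$ gives $\sum_k\Delta_k=\sum_kk\Delta_k=0$.

### 5.1 From Flat Sequences to Populations

**Lemma 5.** *If $\Delta$ is flat and $\sum_kk|\Delta_k|\le\mu$, then*
$$\sqrt{\mathcal R(Z)}\ge(1-o(1))\Big|\sum_{k\ge\mu}r^k\Delta_k\Big|-n^{-1/2+o(1)}.$$

*Proof.* By averaging over relabelings of the species, we may assume that the estimator depends only on the $\Phi_i$. We build two random populations that are slightly too large, and then trim them to size $N$.

*Two priors.* Let $s=\sqrt n\exp((\log n)^{1/4})$ and $K=2(1-1/\log n)N/\mu$. Let $\Delta^\pm$ be the positive and negative parts of $\Delta$. For $k\ge1$ put
$$\lambda_k^\pm=K\Delta_k^\pm+\gamma k^{-4},$$
with $\gamma$ chosen so that $\sum_kk\lambda_k^\pm=N+s$. The same $\gamma$ works for both signs because $\sum_kk\Delta_k=0$. Moreover $\sum_kk\Delta_k^\pm\le\mu/2$, so $N/\log n\lesssim\gamma\lesssim N$.

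Under either sign, create $\operatorname{Poi}(\lambda_k^\pm)$ species of size $k$, independently over $k$. Give the individuals independent uniform marks in $[0,1]$. The individuals with marks at most $p$ form the *Bernoulli sample*.

*The Bernoulli samples are indistinguishable.* The numbers of species seen $i=1,2,\dots$ times are independent Poisson variables, with means
$$m_i^\pm=\sum_k\lambda_k^\pm\Pr(\operatorname{bin}(k,p)=i).$$
For $k=\lceil i/p\rceil-1$, the value $i$ is a mode of $\operatorname{bin}(k,p)$, so its probability is at least $1/(k+1)$. Hence $m_i^\pm\ge\gamma(p/2i)^5$.

Next, $m_i^+-m_i^-=Kc_i$, where $\sum_ic_iz^i=\hat\Delta(q+pz)$. For $|z|<1$,
$$\operatorname{Re}\frac{1+(q+pz)}{1-(q+pz)}=\operatorname{Re}\frac2{p(1-z)}-1\ge a.$$
Flatness and Parseval's identity therefore give $\sum_ii^6c_i^2=\tilde O(e^{-aT_+})$. The squared Hellinger distance between the two Poisson vectors is at most
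$$\sum_{i\ge1}\Big(\sqrt{m_i^+}-\sqrt{m_i^-}\Big)^2\le\sum_{i\ge1}\frac{K^2c_i^2}{\gamma(p/2i)^5}=\tilde O(ne^{-aT_+})=o(1).$$

*Trimming.* The total number of individuals has mean $N+s$, and the size of the Bernoulli sample has mean $n+ps$. Both variances are at most $\sum_kk^2\lambda_k^\pm=\tilde O(n)$. With probability $1-o(1)$, these two sizes therefore lie in $[N,N+2s]$ and $[n,n+2s]$.

Let the final population consist of the $N$ individuals with the smallest marks, and the final sample of the $n$ with the smallest marks. If there are fewer than $N$ individuals, use a fixed population and a fresh sample instead. This defines a prior on populations of size exactly $N$, with a uniform sample of size exactly $n$.

Outside an event of probability $o(1)$, the final sample is obtained from the Bernoulli sample by uniform subsampling. So the two laws of $(\Phi_i)$ are at total variation distance $o(1)$.

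*The targets are separated.* The target computed from the untrimmed population and the Bernoulli sample is Poisson, with mean
$$z^\pm=\sum_{k\ge\mu}r^k\lambda_k^\pm\le N+s.$$
Deleting an individual, or moving one out of the sample, changes the target by at most one. Thus $|Z-z^\pm|\le5s$ with probability $1-o(1)$.

Couple the two experiments so that, with probability $1-o(1)$, the observations agree and both of these bounds hold. On that event, the two squared errors add up to at least $\frac12(|z^+-z^-|-10s)_+^2$. Consequently,
$$\sqrt{\mathcal R(Z)}\ge(1-o(1))\frac\mu N\Big(\frac{|z^+-z^-|}2-5s\Big)_+.$$
Finally, $z^+-z^-=K\sum_{k\ge\mu}r^k\Delta_k$. $\square$

Two of the three constructions below use
$$Q(z)=\sum_kQ_kz^k\triangleq(1-z)^6\Theta_T(z).$$
Direct differentiation shows that
$$|Q^{(j)}(z)|\lesssim(1+T)^3|\Theta_T(z)|\qquad(|z|<1,\ 0\le j\le3).\tag{10}$$
In particular, $\sum_k(1+k)|Q_k|\lesssim(1+T)^3$.

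### 5.2 Proof of Theorem 1

Let $T\ge T_+$ satisfy $T>4\mu$. Define $\hat\Delta(z)=c(1+T)^{-3}(z-r)Q(z)$, where $c$ is a small absolute constant. By (10), $\Delta$ satisfies the hypotheses of Lemma 5. The target sum telescopes:
$$\sum_{k\ge\mu}r^k\Delta_k=c(1+T)^{-3}r^\mu Q_{\mu-1}.$$

To bound $Q_{\mu-1}$, put $v_k=(-1)^kL_k(T)$. For real $x\in[1,\mu]$, define $u_x>0$ by $\cosh^2u_x=T/(4x)$. This is a decreasing function of $x$. The recurrence
$$kv_k=(T-2k+1)v_{k-1}-(k-1)v_{k-2},\qquad v_0=1,$$
shows by induction that, for $1\le k\le\mu$, we have $v_k>0$ and
$$\frac{v_k}{v_{k-1}}\ge\frac Tk-2-e^{-2u_k}=e^{2u_k}.$$
With $J$ as in (6), it follows that
$$\log v_{\mu-1}\ge\int_1^\mu2u_x\,dx=\Big[2xu_x-\tfrac T2\tanh u_x\Big]_1^\mu\ge-J(T)+\tfrac T2-\log T-2.$$
The last step uses $2u_1\le\log T$ and $\tanh u_1\ge1-4/T$.

By (3), $Q_{\mu-1}=\sum_j(-1)^j\binom7j\ell_{\mu-1-j}(T)$, and all the terms have the same sign. Hence $|Q_{\mu-1}|\ge e^{-T/2}v_{\mu-1}\gtrsim e^{-J(T)}/T$. Lemma 5 gives
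$$\sqrt{\mathcal R(Z)}\ge c'T^{-4}e^{-J(T)}-n^{-1/2+o(1)}.\tag{11}$$

Take $T=T_+$. The first term is $n^{-(\kappa(\rho_0)+o(1))/(2a)}$. It dominates the second if $\rho_0>0$ or $\liminf a>1$. $\square$

### 5.3 Proof of Theorem 2

By Lemma 3 it suffices to treat $V_\mu$. Fix $g\in C_c^\infty((\tau,\infty))$ with $\|h_g\|_1<1$. Define
$$G(4\mu+4bt)\triangleq\frac{(-1)^\mu}{2b}g(t),\qquad\Delta_k\triangleq\int G(y)\ell_k(y)\,dy.$$
By (9), $G$ is supported in $(T_+,\infty)$ for large $n$.

*Flatness.* Put $\zeta=(1+z)/(1-z)$. By (3),
$$\hat\Delta^{(j)}(z)=\int G(y)P_j(y,\zeta)e^{-y\zeta/2}\,dy$$
for fixed polynomials $P_j$. Integration by parts in $y$ removes the powers of $\zeta$. This leaves a bound of $\mu^{O(1)}|\Theta_{T_+}(z)|$ for $j\le3$.

*Norm.* By (7), uniformly for bounded $x_k$,
$$\Delta_k=(-1)^{k-\mu}\,\frac{h_g(x_k)+o(1)}b.$$
To control the tails, we use Laguerre's equation $\mathcal D\ell_k=k\ell_k$, where $\mathcal D=-\partial_y\,y\,\partial_y+y/4-1/2$. In the variable $t$,
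$$\frac{\mathcal D-\mu}b=-\partial_t\Big(1+\frac{bt}\mu\Big)\partial_t+t-\frac1{2b}.$$
The coefficients and their derivatives are bounded on the support of $g$. Integration by parts and Parseval's identity therefore give
$$\sum_k(1+x_k^2)^2\Delta_k^2=\big\|G+b^{-2}(\mathcal D-\mu)^2G\big\|_2^2=O(1/b).$$
By Cauchy–Schwarz, $\sum_{|x_k|>M}(1+|x_k|)|\Delta_k|=O(M^{-1/2})$ for $M\ge1$. Since $k/\mu=1+bx_k/\mu$, we obtain
$$\frac1\mu\sum_kk|\Delta_k|\to\|h_g\|_1<1.$$

*Separation.* Using $\sum_k\Delta_k=0$ and (7),
$$\sum_{k\ge\mu}\Delta_k=-\int G(y)\Lambda(y)\,dy=\frac{h_g(0)+o(1)}{2b}.$$
Apply Lemma 5 and take the supremum over $g$. $\square$

### 5.4 Proof of Theorem 3

There is nothing to prove if $\theta=\pi$. Otherwise, fix $d$ as in Lemma 4(ii), with $\|d\|_1<1$, and take $T=T_+$. We place $d$ at size $\mu$ and show that a negligible change makes it flat.

On the unit circle, define
$$F(z)\triangleq z^\mu\hat d(z)/Q(z).$$
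This function is smooth, because $\hat d$ vanishes near $z=1$. It has real Fourier coefficients, and its first three derivatives are $O(\mu^3)$. For $j\ge1$, its coefficient at $-j$ is
$$\frac1{2\pi}\int_0^{2\pi}\frac{\hat d(e^{i\xi})}{(1-e^{i\xi})^6}\exp\Big(i(\mu+j)\xi+\frac{iT}2\cot\frac\xi2\Big)d\xi.$$

We have $T/(4\mu)\to\sin^2(\theta/2)$, and the support of the integrand stays away from the arc $|\xi|\le\theta$. On that support, the derivative of the phase therefore satisfies
$$\mu+j-\frac T{4\sin^2(\xi/2)}\ge c(\mu+j).$$
Each higher derivative of the phase is $O(\mu)$. Repeated integration by parts shows that the coefficient is $O_m((\mu+j)^{-m})$ for every $m$.

Split $F=F_++F_-$ into its nonnegative and negative frequencies, and define $\hat\Delta\triangleq QF_+$. The function $F_+$ and its first three derivatives are $O(\mu^3)$ on the circle, and hence in the disc. By (10), $\Delta$ is flat.

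On the circle, $\hat\Delta-z^\mu\hat d=-QF_-$. The norm $\sum_k(1+|k|)|f_k|$ is submultiplicative under convolution. It is $O(\mu^3)$ for $Q$, and smaller than every power of $\mu$ for $F_-$. Thus, with $\Delta_k=0$ for $k<0$,
$$\sum_{k\in\mathbb Z}(1+|k|)\,|\Delta_k-d_{k-\mu}|\to0.$$
Since $r\to1$ and $r^\mu\asymp1$, we conclude that
$$\frac1\mu\sum_kk|\Delta_k|\to\|d\|_1<1,\qquad r^{-\mu}\sum_{k\ge\mu}r^k\Delta_k\to\sum_{j\ge0}d_j.$$
Apply Lemma 5 and take the supremum over $d$. $\square$

### 5.5 Proof of Corollary 1

We argue along subsequences. Suppose both conditions hold and $\rho\to\rho_0\le1$. If $\rho_0<1$, Theorem 1 gives $\mathcal R(Z)\to0$. If $\rho_0=1$, then $\mu\to\infty$, and Theorem 3 gives the same conclusion.

If a condition fails, then along some subsequence one of two cases occurs.

- $\mu\to\infty$ and $\rho\to\rho_0\in(1,\infty]$. The risk stays bounded away from zero by Theorem 3 and Proposition 1.
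- $\mu$ is constant and $a\gtrsim\log n$. Then $T_+$ is bounded, and (11) with a large constant $T$ bounds the risk away from zero. $\square$

## Broader Impact

The results say what fraction of a fixed corpus or log must be inspected to count its recurring items without structural assumptions. They are asymptotic and concern the worst case. They do not rule out better predictions for populations with additional regularity.

## A Proof of Lemma 4

**(i)** For $\theta=\pi$, take $w=0$. Otherwise $E(\theta)>0$, by the explicit example in Appendix B. Work in the real Hilbert space of square-integrable functions on $\theta\le|\xi|\le\pi$ that satisfy $f(-\xi)=\overline{f(\xi)}$.

Suppose that $1/(1-e^{i\xi})$ lies outside the closure of the convex set of admissible $\hat w$. Separation gives a real $d\in\ell^2$, with $\hat d=0$ almost everywhere on $|\xi|\le\theta$, such that
$$\int\frac{\hat d(e^{i\xi})}{1-e^{-i\xi}}\frac{d\xi}{2\pi}>\sup_w\sum_jw_jd_j=E(\theta)\|d\|_1.$$
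So $d\in\ell^1$. By Abel summation, the left side equals $\sum_{j\ge0}d_j$. This contradicts the definition of $E(\theta)$.

**(ii)** A closed arc or a point is a set of spectral synthesis [14, Chapter 7]. That is, every $d\in\ell^1$ whose transform vanishes on the set is an $\ell^1$ limit of sequences whose transforms vanish near it. Since our arc is symmetric, we may take real parts. Convolving each transform with a narrow, smooth, even probability density then makes the sequence rapidly decreasing, at arbitrarily small cost in $\ell^1$.

**(iii)** For functions on $\mathbb R$, write $\hat g(\eta)=\int g(t)e^{i\eta t}dt$. The map $g\mapsto h_g$ is the Fourier multiplier $e^{i\eta^3/3}$. For $g\in C_c^\infty((\tau,\infty))$, the function $h_g$ is therefore Schwartz, and $g=\operatorname{Ai}*h_g$. Choosing $g$ with $h_g(0)>0$ shows that $A(\tau)>0$. The inversion formula gives $\|g\|_\infty\le\|\operatorname{Ai}\|_\infty\|h_g\|_1$, so
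$$A(\tau)\le\|\operatorname{Ai}\|_\infty\|\operatorname{Ai}\|_{L^1(\tau,\infty)}<\infty.$$

Suppose the required $w$ does not exist. Separation in $L^1(\tau,\infty)$ gives a bounded $g$, supported in $[\tau,\infty)$, with
$$h_g(0)>A(\tau)\|h_g\|_1.\tag{12}$$
In particular, the continuous function $h_g$ is integrable. We obtain a contradiction by smoothing and truncating $g$.

Let $\phi\in C_c^\infty((0,\delta))$ be a probability density. Define $\phi_\omega$ by
$$\hat\phi_\omega(\eta)=\hat\phi(\eta)\,e^{i(\eta^3-(\eta+\omega)^3)/3}.$$
The norm $\|\phi_\omega\|_1$ is continuous in $\omega$, grows at most polynomially, and equals $1$ at $\omega=0$. Taking Fourier transforms of tempered distributions gives
$$h_{\phi*(e^{i\omega t}g)}=\phi_\omega*(e^{i\omega x}h_g).$$

Choose a real $\chi\in C_c^\infty(\mathbb R)$ of the form $\chi(t)=\int e^{i\omega t}m(\omega)\,d\omega$, where $m$ is a Schwartz probability density. A normalized autocorrelation of a smooth bump has this form. Then $g_\epsilon\triangleq\phi*(\chi(\epsilon\,\cdot)g)$ belongs to $C_c^\infty((\tau,\infty))$, and
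$$\|h_{g_\epsilon}\|_1\le\|h_g\|_1\int\|\phi_{\epsilon\omega}\|_1\,m(\omega)\,d\omega\longrightarrow\|h_g\|_1\qquad(\epsilon\to0).$$
By dominated convergence, $h_{g_\epsilon}(0)\to(\phi*h_g)(0)$. Hence $(\phi*h_g)(0)\le A(\tau)\|h_g\|_1$. Letting $\delta\to0$ contradicts (12). $\square$

## B Proof of Proposition 1

The inequality is clear at $\theta=0$ and $\theta=\pi$, so let $\delta=\pi-\theta\in(0,\pi)$. Let $h$ be real and integrable, with Fourier support in $[-\delta,\delta]$. Put $d_j=(-1)^jh(j)$. Bernstein's inequality gives
$$\big|\|d\|_1-\|h\|_1\big|\le\|h'\|_1\le\delta\|h\|_1.\tag{13}$$
By Poisson summation, $\hat d(e^{i(\pi+\eta)})=\hat h(\eta)$ for $|\eta|\le\pi$. So $\hat d$ vanishes on $|\xi|\le\theta$. Conversely, every sequence in Lemma 4(ii) arises in this way. Abel summation gives
$$\sum_{j\ge0}d_j=\int_{-\delta}^\delta\frac{\hat h(\eta)}{1+e^{-i\eta}}\frac{d\eta}{2\pi}=\frac{h(0)}2+\frac i{4\pi}\int_{-\delta}^\delta\hat h(\eta)\tan\frac\eta2\,d\eta.\tag{14}$$

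For the Fejér kernel $\hat h(\eta)=(1-|\eta|/\delta)_+$, we have $h\ge0$ and $\|d\|_1=\hat h(0)=1$. The right side of (14) equals $\delta/(4\pi)$. This proves the first claim.

As $\delta\to0$, the last term of (14) is $O(\delta^2\|h\|_1)$. By scaling, $\sup_hh(0)/\|h\|_1=\mathscr C\delta/\pi$. Together with (13), this gives
$$E(\theta)=\frac{\mathscr C\delta}{2\pi}+O(\delta^2).$$
Finally, in Theorem 3 we have $\tan(\delta/2)=\sqrt{\rho_0-1}$, which gives the last claim. $\square$
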